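\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{procedure}{Procedure}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A note on semi-infinite program bounds\\ without lower-level accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for a semi-infinite program are commonly generated by adding violated constraints to a finite relaxation.
Harwood, Papageorgiou and Trespalacios showed that the bounds need not converge to the optimal value if the lower-level solver may return any violated constraint, and they restored convergence by demanding a fixed fraction of the largest violation.
We ask whether one can instead change the points at which the solver is called, and demand no accuracy at all.
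With arbitrary violated constraints, no choice of points works in general.
If the solver returns violated \emph{stationary} points, then randomly perturbing the iterate gives convergent lower and upper bounds for almost every right-hand side, provided that the constraint function has $(n+1)m$ continuous derivatives.
Here $n$ and $m$ are the numbers of upper- and lower-level variables.
With one derivative fewer, every method can fail on an interval of right-hand sides.
For analytic constraints, $n\ge2$ and all but finitely many right-hand sides, a gap of $\epsilon$ is certified after $O(\epsilon^{-\min\{m,n-1\}/2})$ expected calls.
This exponent is optimal even among methods with exact lower-level solutions.
\end{abstract}

\section{Introduction}

This note concerns what a lower-level solver must deliver for a semi-infinite program (SIP) to be solved globally.
We follow the notation of \cite{hpt}, except that the right-hand side is a parameter $t\in\R$, called the \emph{level}:
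\begin{equation}
\tag{SIP}\label{eq:sip}
f^*=\inf_x\{f(x): x\in X,\ \ g(x,y)\le t\ \ \forall y\in Y\}.
\end{equation}
Throughout, $X\subset\R^n$ and $Y\subset\R^m$ are compact convex polytopes with nonempty interior, $n,m\ge1$, $f$ is Lipschitz on $X$, and $g$ is at least $C^1$ on a neighborhood of $X\times Y$.
Neither $f$ nor $g$ is assumed convex or concave.
The lower-level program at $x$ is
\begin{equation}
\tag{LLP}\label{eq:llp}
\max_y\{g(x,y):y\in Y\}.
\end{equation}

The method of Blankenship and Falk \cite{bf} minimizes $f$ subject to finitely many of the constraints, solves \eqref{eq:llp} at the minimizer, and adds the resulting constraint.
Lemma~2.2 of \cite{mitsos} asserts that any violated constraint may be added instead.
This is refuted in \cite{hpt}, where convergence is recovered by requiring a fixed fraction $\alpha>0$ of the largest violation.
Other treatments of inexact solves also control the error with respect to the global maximum of \eqref{eq:llp}, in absolute \cite{dm} or relative \cite{oc} terms.

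These results keep the procedure and strengthen the solver.
We ask the complementary question: \emph{can a solver with no accuracy guarantee be kept, if it is called somewhere else?}
For convex problems, separating points other than the minimizer of the relaxation is a familiar idea, used for instance in the in-out method \cite{bn}.
For nonconvex problems we find that the answer depends on stationarity, which is a purely local property of the returned point, and on an exact order of smoothness.

We also obtain a sharp rate.
For Lipschitz constraints and exact solves, the known bound for the Blankenship--Falk method is $O(\epsilon^{-n})$ iterations to reach a constraint violation of $\epsilon$ (see \cite{mb} and \cite[Theorem~5]{tjk}).
It improves to $O(\epsilon^{-\min\{m,n\}})$ if the discretization is itself globally optimized \cite[Theorem~6]{tjk}.
For smooth constraints, suitable grids in $Y$ have an error of second order in the mesh size \cite{still}, which corresponds to $O(\epsilon^{-m/2})$ points.
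For analytic constraints and $n\ge2$ we reach the exponent $\min\{m,n-1\}/2$, with an exactly feasible point and with no accuracy requirement on the returned constraints.

\section{Outline of the bounding procedure and results}

A finite set $Y^{LBD,k}\subset Y$ gives the lower bound
\begin{equation}\label{eq:lbd}
f^{LBD,k}=\inf_x\{f(x):x\in X,\ \ g(x,y)\le t\ \ \forall y\in Y^{LBD,k}\}.
\end{equation}
A \emph{weak oracle} is a solver of the kind allowed in \cite[Lemma~2.2]{mitsos}.
Given a query $w\in X$, it reports that $w$ is feasible in \eqref{eq:sip} if this is so, and otherwise returns some $y\in Y$ with $g(w,y)>t$.
Its choice may be adversarial and may depend on the whole past.

For a nonempty closed face $F$ of $Y$, including $Y$ itself, let $\nabla_Fg$ be the projection of $\nabla_yg$ onto the linear space parallel to $F$.
Define the compact set
\[
\Sigma=\bigcup_F\{(x,y)\in X\times F:\nabla_Fg(x,y)=0\}.
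\]
A \emph{stationary oracle} is a weak oracle whose answers satisfy $(w,y)\in\Sigma$.
Every violated local maximizer or KKT point of \eqref{eq:llp} is an admissible answer, however small its violation is compared with the largest one.

A \emph{method} is any rule for choosing queries on the basis of earlier answers.
It may be randomized, and it may be tailored to the problem and the level.
Its lower bounds are \eqref{eq:lbd}, where $Y^{LBD,k}$ consists of the points returned by the first $k$ calls.
All rules are assumed measurable.
The usual procedure queries a minimizer $\bar x^k$ of \eqref{eq:lbd}.
We modify it as follows.

\begin{procedure}\label{proc}
Set $Y^{LBD,0}=\emptyset$ and $\rho_0=1$. For $k=0,1,\dots$:
\begin{enumerate}
\item If \eqref{eq:lbd} is infeasible, stop. Otherwise let $\bar x^k$ be any global minimizer.
\item Draw $u^k\in X$ and $\theta_k\in[0,1]$ uniformly and independently, and call the oracle at
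\[
w^k=\bar x^k+\rho_k\theta_k(u^k-\bar x^k).
\]
\item If $w^k$ is feasible (a \emph{success}), keep $Y^{LBD,k+1}=Y^{LBD,k}$ and set $\rho_{k+1}=\rho_k/2$.
Otherwise add the returned point $\bar y^k$ to obtain $Y^{LBD,k+1}$, and keep $\rho_{k+1}=\rho_k$.
\end{enumerate}
\end{procedure}

Shrinking a parameter whenever a feasible point is found is borrowed from the upper bounding procedure of \cite{mitsos}.
Let $D$ be the diameter of $X$ and $L_f$ a Lipschitz constant of $f$.
At the $j$th success,
\begin{equation}\label{eq:gap}
f^{LBD,k}\le f^*\le f(w^k)\le f^{LBD,k}+L_fD\,2^{1-j}.
\end{equation}
For $\epsilon\in(0,\frac12)$, let $T_\epsilon$ be the number of calls made until the procedure either proves infeasibility or has a feasible point whose value is within $\epsilon$ of the lower bound.

\begin{theorem}\label{thm:pos}
Run Procedure~\ref{proc} with any stationary oracle.
\begin{enumerate}
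\item[(a)] If $g$ is of class $C^{(n+1)m}$, then for almost every level $t$,
\[
\E[T_\epsilon]\le C\epsilon^{-\min\{n,\,m/2\}}.
\]
In particular, almost surely, $f^{LBD,k}\to f^*$ if \eqref{eq:sip} is feasible, and the procedure stops if it is not.
\item[(b)] If $g$ is real analytic, then for all but finitely many levels $t$,
\[
\E[T_\epsilon]\le
\begin{cases}
C\epsilon^{-\min\{m,\,n-1\}/2},&n\ge2,\\
C\log(1/\epsilon),&n=1.
\end{cases}
\]
\end{enumerate}
The exceptional levels depend only on $g$, $X$ and $Y$.
The constant $C$ depends on the problem and on $t$, but not on $\epsilon$ or the oracle.
\end{theorem}

The second result shows that stationarity and the perturbation are both needed, and that the order of smoothness in (a) and the exponent in (b) are best possible.
Say that a class of oracles \emph{defeats every method} at level $t$ if there is a number $c<f^*$ such that, for each method, some oracle of the class almost surely keeps all lower bounds at most $c$.

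\begin{theorem}\label{thm:neg}
Each of the following holds for some problem, at every level in an open interval on which the problem is strictly feasible.
\begin{enumerate}
\item[(a)] With $n=m=1$ and $g$ quadratic, weak oracles defeat every method.
\item[(b)] With $n=m=1$ and $g$ cubic, the lower bounds of the usual procedure do not converge to $f^*$, although every answer is a violated strict local maximizer of \eqref{eq:llp}.
\item[(c)] With any given $n,m\ge1$ and $g$ of class $C^{(n+1)m-1}$, oracles that return violated local maximizers defeat every method.
\item[(d)] With any given $n\ge2$, $m\ge1$ and $g$ quadratic, every finite subset of $Y$ whose lower bound is at least $f^*-\epsilon$ has $\Omega(\epsilon^{-\min\{m,n-1\}/2})$ points.
\end{enumerate}
\end{theorem}

\section{Counterexamples}

We first prove Theorem~\ref{thm:neg}.
In parts (a) and (c), the oracle picks a secret infeasible point and returns only constraints that this point satisfies.
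The counting argument is in the spirit of the point-open game \cite{galvin}.

\begin{lemma}\label{lem:hide}
Let $K\subset X$ be a compact set carrying an atomless probability measure $\nu$, with $\max_Kf<f^*$, and let $Q\subset Y$ be countable.
Suppose that for every $z\in K$ and every infeasible $w\in X\setminus\{z\}$ there is $y\in Q$ with
\begin{equation}\label{eq:sep}
g(z,y)\le t<g(w,y).
\end{equation}
Then weak oracles defeat every method.
If $y$ can always be chosen to be a local maximizer of $g(w,\cdot)$, then so do oracles that return violated local maximizers.
\end{lemma}

\begin{proof}
Enumerate $Q$.
For $z\in K$, let $O_z$ be the oracle that answers an infeasible query $w\ne z$ with the first suitable $y\in Q$, and answers the query $z$ with a global maximizer.

Fix the random choices of the method.
While all answers lie in $Q\cup\{\text{feasible}\}$, the next query is determined by a finite word over this countable alphabet.
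It therefore belongs to a countable set $W$ that does not depend on $z$.
If $z\notin W$, induction shows that the method never queries $z$ when run with $O_z$.
Since $\nu(W)=0$, Fubini's theorem gives a $z\in K$ that is almost surely never queried under $O_z$.
This $z$ satisfies every returned constraint, so $f^{LBD,k}\le f(z)\le\max_Kf$ for all $k$.
\end{proof}

\subsection{Without stationarity}

Take
\[
X=[0,4],\qquad Y=[-1,2],\qquad f(x)=x,\qquad g(x,y)=-(x-y)^2,
\]
and $t=-r^2$ with $0<r<1$.
The constraints say that $|x-y|\ge r$ for all $y\in Y$.
Thus $f^*=2+r$, and $x=4$ is strictly feasible.
Let $K=[0,1]$ with Lebesgue measure, and let $Q$ be the set of rationals in $Y$.
For $z\in K$, condition \eqref{eq:sep} holds for all $y$ in
\[
\bigl(w-r,\ \min\{w,z-r\}\bigr)\quad\text{if }w<z,
\]
and for all $y$ in
\[
\bigl(\max\{w-r,z+r\},\ \min\{w+r,2\}\bigr)\quad\text{if }z<w<2+r.
\]
Both are nonempty open subintervals of $Y$, so Lemma~\ref{lem:hide} gives part (a).

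\subsection{Without perturbation}

Take $t\in(-1,1)$ and
\[
X=[-1,1],\qquad Y=[-2,2],\qquad f(x)=-x,\qquad g(x,y)=x+(x-y)^2(x-y-1).
\]
The point $x=-1$ is strictly feasible, since $g(-1,\cdot)\le-1$ on $Y$.
Every $x\in[t,1]$ is infeasible, since $g(x,x)=x$ and $g(t,-2)=t+(t+2)^2(t+1)>t$.
As the feasible set is compact, $f^*>-t$.

Let the oracle answer $\bar y^k=\bar x^k$, as it does in the counterexample of \cite{hpt}.
Here that answer is a strict local maximizer, and it is violated whenever $\bar x^k>t$.
If all points of $Y^{LBD,k}$ exceed $t$, then $g(t,y)<t$ for each of them, and so $\bar x^k>t$.
By induction $f^{LBD,k}<-t<f^*$ for all $k$, which is part (b).

\subsection{With one derivative fewer}

We build a function with many flat pieces, in the manner of Whitney \cite{whitney}, and use $n+1$ copies of it to hide the secret point.
Put
\[
R=(n+1)m,\qquad q=3^{R+1},\qquad P=q^m,\qquad b=q^R/3=P^{n+1}/3.
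\]
These are integers, and $P<b$.

\paragraph{The building block.}
Define cubes $B_\omega$, indexed by finite words $\omega$ over $\{0,\dots,P-1\}$, starting from $B_\emptyset=[0,1]^m$.
Split $B_\omega$ into $P$ congruent subcubes, and let $B_{\omega a}$ be concentric with subcube number $a$, with one third of its side.
Then $B_\omega$ has side $(3q)^{-|\omega|}$.
Fix a $C^\infty$ function $\psi:\R^m\to[0,1]$ that equals $1$ on $B_\emptyset$ and has compact support in $(-1,2)^m$.
Let $\psi_\omega$ be its copy under the translation and dilation taking $B_\emptyset$ to $B_\omega$, and set
\[
\phi(y)=\sum_{j\ge1}b^{-j}\sum_{|\omega|=j}\omega_j\,\psi_\omega(y).
\]
For fixed $j$ the supports of the $\psi_\omega$ are disjoint.
The $C^{R-1}$ norm of the $j$th term is therefore at most a constant times $((3q)^{R-1}/b)^j=3^{-j}$, and so $\phi\in C^{R-1}$.
Choose $y_\omega$ in the interior of $B_\omega$ and outside the supports of the functions $\psi_{\omega a}$.
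Near $y_\omega$, the function $\phi$ is constant with value $\sum_{j\le|\omega|}\omega_jb^{-j}$.

\paragraph{The problem.}
Let $\ell_i(x)=x_i$ for $1\le i\le n$, and $\ell_0(x)=-\sum_{i=1}^nx_i$.
Let $\chi$ be a $C^\infty$ function equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$.
Let $h(s)=(s-2)(5-s)$, and let $e$ be the first unit vector of $\R^m$.
Take $X=[-3,5]^n$, $Y=[-1,3n+5]^m$, $f(x)=x_1$, and
\[
g(x,y)=\chi(x_1)\sum_{i=0}^n\psi(y-3ie)\bigl[\ell_i(x)+P^i\phi(y-3ie)\bigr]+h(x_1)\,\psi\bigl(y-3(n+1)e\bigr).
\]
The $n+2$ translates of $\psi$ have disjoint supports, and $g\in C^{R-1}$.
Fix any $t$ with $1<(n+1)t<3$.
Then $0<t<3/2$, and points with $x_1=5$ are strictly feasible.

\paragraph{The secret point.}
Start from $r_0=(n+1)t$.
Given $r_{j-1}\in[1,3)$, let $A_j$ be $\lfloor br_{j-1}\rfloor-1$ or $\lfloor br_{j-1}\rfloor-2$ according to a fair coin, and put $r_j=br_{j-1}-A_j\in[1,3)$.
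Then $\sum_jA_jb^{-j}=(n+1)t$ and $0\le A_j<3b=P^{n+1}$.
Write $A_j=\sum_{i=0}^nP^i\omega_{i,j}$ in base $P$, and put $\kappa_i=\sum_j\omega_{i,j}b^{-j}$.
We obtain $\sum_{i=0}^nP^i\kappa_i=(n+1)t$.
The point $z$ with coordinates $z_i=t-P^i\kappa_i$, $1\le i\le n$, therefore lies in $(-3,3/2)^n$ and satisfies
\begin{equation}\label{eq:pinch}
\ell_i(z)+P^i\kappa_i=t,\qquad i=0,\dots,n.
\end{equation}
By \eqref{eq:pinch}, $z$ determines all the $\kappa_i$.
Since $P<b$, these determine the digits $\omega_{i,j}$, and hence the coin tosses.
So $z$ is a continuous injective function of the tosses.
Its range $K$ is compact and its distribution $\nu$ is atomless.

\paragraph{The answers.}
Let $Q$ consist of the points $3ie+y_\omega$, $0\le i\le n$, together with the center $y^\circ$ of the cube $3(n+1)e+B_\emptyset$.
For every $w$, the function $g(w,\cdot)$ is constant near each point of $Q$, so all these points are local maximizers.
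Let $z\in K$ and $w\in X\setminus\{z\}$.

Suppose first that $w_1\le3$.
The numbers $\ell_i(w-z)$ sum to zero and are not all zero, so $\ell_i(w)>\ell_i(z)$ for some $i$.
For $\omega=(\omega_{i,1},\dots,\omega_{i,j})$, the value $\phi(y_\omega)$ tends to $\kappa_i$ from below as $j\to\infty$.
By \eqref{eq:pinch}, the point $y=3ie+y_\omega$ satisfies \eqref{eq:sep} for large $j$.

If $3<w_1\le4$, then $h(w_1)\ge2>t$.
If $w_1>4$ and $w$ is infeasible, then again $h(w_1)>t$.
In both cases $y^\circ$ satisfies \eqref{eq:sep}, because $h(z_1)<0$.

The same argument shows that every point with $w_1\le4$ is infeasible.
Hence $f^*>4>\max_Kf$, and Lemma~\ref{lem:hide} gives part (c).

\subsection{With fewer points}

We use a higher-dimensional version of a standard test problem (see \cite[Example~4]{tjk}).
Let $d=\min\{m,n-1\}$, $t\in(0,\frac12)$, and
\[
X=[0,1]^n,\qquad Y=[0,1]^m,\qquad f(x)=-x_n,\qquad g(x,y)=x_n-\sum_{i=1}^d(x_i-y_i)^2.
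\]
Then $f^*=-t$, and $x=0$ is strictly feasible.
Project a finite subset of $Y$ onto the first $d$ coordinates.
If some point of $[0,1]^d$ is farther than $\sqrt\epsilon$ from this projection, then \eqref{eq:lbd} has a feasible point with $x_n>t+\epsilon$.
Covering $[0,1]^d$ takes $\Omega(\epsilon^{-d/2})$ balls of radius $\sqrt\epsilon$.
This proves part (d) and completes the proof of Theorem~\ref{thm:neg}.

\section{Convergence of the modified procedure}

\subsection{Regular levels}

Call $t$ \emph{regular} if for every $z\in X$ there is $u_z\in X$ such that
\begin{equation}\label{eq:reg}
\nabla_xg(z,y)\cdot(u_z-z)<0\quad\text{for all $y$ with $(z,y)\in\Sigma$ and $g(z,y)=t$.}
\end{equation}
This is a condition of Mangasarian--Fromovitz type, imposed at infeasible points as well as feasible ones, but only on stationary indices.

The next lemma is closely related to the Sard theorems for minima of smooth functions in \cite{bddr}, which are applied there to SIP, and to the generic constraint qualifications in \cite{bhp}.
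We give a proof because we need all stationary indices and the precise order of smoothness.
It rests on Morse's theorem \cite{morse}: the critical values of a real $C^k$ function on a $C^k$ manifold of dimension at most $k$ form a null set.

When $g$ is analytic, sets described by first-order formulas in the restrictions of $g$ and $\nabla g$ to $X\times Y$ are definable in the o-minimal structure $\R_{\mathrm{an}}$.
We use the following standard facts \cite{vdm}.
Definable subsets of $\R$ are finite unions of points and intervals.
Definable families of nonempty sets have definable selections.
Definable functions of one variable are $C^1$ outside a finite set.
Bounded sets are definable exactly when they are subanalytic.

\begin{lemma}\label{lem:sard}
If $g$ is of class $C^{(n+1)m}$, then almost every level is regular.
If $g$ is analytic, then all but finitely many are.
\end{lemma}

\begin{proof}
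Suppose that no $u_z$ exists for some $z$.
Let $E$ be the face of $X$ containing $z$ in its relative interior, and let $\nabla_Eg$ be the projection of $\nabla_xg$ onto the linear space parallel to $E$.
The compact set
\[
\{\nabla_Eg(z,y):(z,y)\in\Sigma,\ g(z,y)=t\}
\]
has $0$ in its convex hull.
Otherwise, a short step from $z$ in a strictly separating direction parallel to $E$ would give $u_z$.
By Carath\'eodory's theorem there are such indices $y_0,\dots,y_r$, with $r\le\dim E$, and weights $\lambda_i$ summing to one, for which the vectors $\nabla_Eg(z,y_i)$ are affinely independent and $\sum_i\lambda_i\nabla_Eg(z,y_i)=0$.
If $F_i$ is the face of $Y$ containing $y_i$ in its relative interior, then $\nabla_{F_i}g(z,y_i)=0$.

On the product of the relative interiors of $E,F_0,\dots,F_r$, define $G_i(x,\eta_0,\dots,\eta_r)=g(x,\eta_i)$.
Let $M$ be the subset on which $G_0=\dots=G_r$ and the vectors $\nabla_Eg(x,\eta_i)$ are affinely independent.
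The $r$ differentials $d(G_i-G_0)$ are linearly independent on $M$.
Hence $M$ is a $C^{(n+1)m}$ manifold, and
\[
\dim M\le(n-r)+(r+1)m\le(n+1)m.
\]
At the point $(z,y_0,\dots,y_r)\in M$ we have $\sum_i\lambda_i\,dG_i=0$.
Thus $dG_0=-\sum_i\lambda_i\,d(G_i-G_0)$ vanishes on the tangent space, and $t$ is a critical value of $G_0|_M$.
There are finitely many choices of $r$ and of the faces, and $M$ does not depend on $t$.
By Morse's theorem the irregular levels form a null set.
For analytic $g$ this set is also definable, and therefore finite.
\end{proof}

At a regular level there is a fixed probability that \emph{every} admissible answer at the perturbed point is substantially violated at the unperturbed point.
This takes the place of the factor $\alpha$ of \cite{hpt}.
Let $L\ge1$ bound $\norm{\nabla_xg}$ on $X\times Y$.

\begin{lemma}\label{lem:deep}
Let $t$ be regular.
There are $p,\gamma>0$ and $\tau_0\in(0,1)$, and for each $x\in X$ a set $U(x)\subset X$ of relative volume at least $p$, with the following property.
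If $u\in U(x)$, $0<\tau\le\tau_0$ and $w=x+\tau(u-x)$, then
\[
(w,y)\in\Sigma,\quad g(w,y)>t\qquad\Longrightarrow\qquad g(x,y)\ge t+\gamma\tau.
\]
\end{lemma}

\begin{proof}
For each $z\in X$ there is $r_z>0$ such that
\begin{equation}\label{eq:unif}
\nabla_xg(x',y)\cdot(u-x)\le-r_z
\end{equation}
whenever $x,x',w\in X$ are within $2r_z$ of $z$, $u\in X$ is within $r_z$ of $u_z$, $(w,y)\in\Sigma$, and $|g(w,y)-t|\le r_z$.
Indeed, if this failed for a sequence of radii tending to zero, compactness of $\Sigma$ would give a limit $y$ contradicting \eqref{eq:reg}.

Cover $X$ by finitely many open balls $B(z,r_z)$.
Let $\gamma$ be the least of their radii, and put $\tau_0=\gamma/(LD+\gamma)$.
For $x\in X$, take the first ball containing $x$ and set $U(x)=X\cap B(u_z,r_z)$.
Only finitely many sets arise, each of positive volume, which gives $p$.

Now let $u,\tau,w,y$ be as in the statement.
Since $\tau D\le\gamma$, the segment from $x$ to $w$ stays within $2r_z$ of $z$.
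If $g(w,y)\le t+r_z$, then \eqref{eq:unif} and the mean value theorem give $g(x,y)\ge g(w,y)+r_z\tau\ge t+\gamma\tau$.
Otherwise $g(x,y)\ge t+\gamma-LD\tau\ge t+\gamma\tau$.
\end{proof}

\subsection{Counting the iterations}

Fix a regular level.
Below, $c$, $C$ and implied constants are positive and depend only on the problem and on $t$.
Call iteration $k$ \emph{good} if $u^k\in U(\bar x^k)$ and $\tau_0/2\le\theta_k\le\tau_0$.
For a good iteration that is not a success, put $a_k=g(\bar x^k,\bar y^k)-t$.
Lemma~\ref{lem:deep} gives
\begin{equation}\label{eq:depth}
a_k\ge\gamma\rho_k\theta_k\ge\gamma\tau_0\rho_k/2,\qquad \norm{w^k-\bar x^k}\le(D/\gamma)\,a_k.
\end{equation}
For $s>0$, let $I_s$ be the set of such iterations with $s\le a_k<2s$.
It is empty if $s>\max g-t$.

\begin{lemma}\label{lem:count}
On every run and for every $s>0$:
\begin{enumerate}
\item[(i)] $|I_s|\le Cs^{-n}$;
\item[(ii)] if $g$ is of class $C^2$, then $|I_s|\le Cs^{-m/2}$;
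\item[(iii)] if $g$ is analytic and $t$ avoids a further finite set, then $|I_s|\le Cs^{-(n-1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k<\ell$ belong to $I_s$.
Since $\bar y^k\in Y^{LBD,\ell}$, we have $g(\bar x^\ell,\bar y^k)\le t$.
Comparison with $g(\bar x^k,\bar y^k)\ge t+s$ gives $\norm{\bar x^\ell-\bar x^k}\ge s/L$, and (i) follows by the usual packing argument \cite{mb}.
In view of (i), it suffices to prove the other two bounds for small $s$.
For both we use
\begin{equation}\label{eq:diff}
s\le g(\bar x^\ell,\bar y^\ell)-g(\bar x^\ell,\bar y^k).
\end{equation}

For (ii), assign to each $k\in I_s$ a face $F$ with $\bar y^k\in F$ and $\nabla_Fg(w^k,\bar y^k)=0$.
Suppose that $k<\ell$ have the same face, and let $\delta=\norm{\bar y^\ell-\bar y^k}$.
By \eqref{eq:depth}, $\norm{\nabla_Fg(\bar x^\ell,\bar y^\ell)}\le Cs$.
Taylor's theorem and \eqref{eq:diff} give $s\le C(s\delta+\delta^2)$, so $\delta\ge c\sqrt s$ for small $s$.
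Packing in each of the finitely many faces proves (ii).

For (iii), consider the set of linearizations of stationary constraints,
\[
\Lambda=\bigl\{\bigl(x,\nabla_xg(x,y),g(x,y)\bigr):(x,y)\in\Sigma\bigr\}\subset\R^{2n+1}.
\]
It is compact and subanalytic.
The uniformization theorem \cite[Theorem~0.1]{bm} states that a closed subanalytic set is the image, under a proper analytic map, of an analytic manifold of the same dimension.
We thus have a compact analytic manifold $N$ with $\dim N=\dim\Lambda$, and an analytic map $\Phi=(\xi,\pi,v):N\to\R^n\times\R^n\times\R$ with image $\Lambda$.
We claim that
\begin{equation}\label{eq:contact}
dv=\pi\cdot d\xi\quad\text{on }N.
\end{equation}
To see this, restrict $\Phi$ to a compact line segment in an analytic chart.
The resulting curve $(\xi(r),\pi(r),v(r))$ is definable.
Select definably an index $y(r)$ with $(\xi(r),y(r))\in\Sigma$ that produces this point of $\Lambda$.
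After finitely many values of $r$ are removed, on each remaining interval $y$ is $C^1$ and stays in one face $F$ with $\nabla_Fg(\xi(r),y(r))=0$.
There $\nabla_yg\cdot y'=0$, and the chain rule gives $v'=\pi\cdot\xi'$.
By continuity this holds on the whole segment, which proves \eqref{eq:contact}.

Differentiating \eqref{eq:contact} gives $\sum_id\pi_i\wedge d\xi_i=0$.
The image of $d(\xi,\pi)$ is thus an isotropic subspace of $\R^{2n}$, and so has dimension at most $n$.
By \eqref{eq:contact} again, $d\Phi$ has rank at most $n$ everywhere.
Hence $\dim N=\dim\Lambda\le n$, whatever the value of $m$.

The critical values of $v$ form a compact subanalytic null set, so there are finitely many.
Assume that $t$ is not one of them, and fix a Riemannian metric on $N$.
Then $N_t=v^{-1}(t)$ is a compact, possibly empty, submanifold of dimension at most $n-1$.
Following the gradient flow of $v$ shows that every $\zeta\in N$ with $|v(\zeta)-t|$ sufficiently small is within distance $C|v(\zeta)-t|$ of $N_t$.

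For $k\in I_s$, put $\pi_k=\nabla_xg(w^k,\bar y^k)$ and $v_k=g(w^k,\bar y^k)$, and choose $\zeta_k\in N$ with $\Phi(\zeta_k)=(w^k,\pi_k,v_k)$.
By \eqref{eq:depth}, $0<v_k-t\le Cs$, so $\zeta_k$ is within $Cs$ of $N_t$.
Let $k<\ell$ in $I_s$ be such that $\zeta_k$ and $\zeta_\ell$ lie in the same component of $N$, at distance $\delta$.
Then $w^\ell-w^k$ and $\pi_\ell-\pi_k$ are $O(\delta)$.
Integrating \eqref{eq:contact} along a shortest path gives
\[
v_\ell-v_k-\pi_k\cdot(w^\ell-w^k)=\int(\pi-\pi_k)\cdot d\xi=O(\delta^2).
\]
Expand the two terms of \eqref{eq:diff} in $x$, about $w^\ell$ and $w^k$ respectively.
Since $\bar x^\ell-w^\ell=O(s)$,
\begin{align*}
s&\le v_\ell+\pi_\ell\cdot(\bar x^\ell-w^\ell)-v_k-\pi_k\cdot(\bar x^\ell-w^k)+O(s^2+\delta^2)\\
&=\bigl[v_\ell-v_k-\pi_k\cdot(w^\ell-w^k)\bigr]+(\pi_\ell-\pi_k)\cdot(\bar x^\ell-w^\ell)+O(s^2+\delta^2)\\
&=O(s^2+\delta^2).
\end{align*}
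Thus $\delta\ge c\sqrt s$ for small $s$.
Moving each $\zeta_k$ to a nearest point of $N_t$ changes distances by $O(s)$, so the moved points are still $(c/2)\sqrt s$-separated.
A compact manifold of dimension at most $n-1$ contains at most $Cs^{-(n-1)/2}$ such points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Exclude the irregular levels, using Lemma~\ref{lem:sard}, and in case (b) also the finite set in Lemma~\ref{lem:count}(iii).
Since $(n+1)m\ge2$, Lemma~\ref{lem:count} gives $|I_s|\le Cs^{-\beta}$, where $\beta=\min\{n,m/2\}$ in case (a) and $\beta=\min\{m,n-1\}/2$ in case (b).

Let $j\ge1$ be the least integer with $L_fD2^{1-j}\le\epsilon$.
Let $T\le\infty$ be the number of calls up to and including the $j$th success, or the total number of calls if there is no such success.
By \eqref{eq:gap}, $T_\epsilon\le T$.
For $k<T$ we have $\rho_k\ge2^{1-j}$.
By \eqref{eq:depth}, every good iteration $k<T$ is therefore either one of at most $j$ successes, or belongs to $I_s$ with $s=\gamma\tau_02^{i-j}$ for some integer $i\ge0$.
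At most $Cj$ of these sets are nonempty.
Summing over $i$, the number of good iterations $k<T$ is on every run at most
\[
H=\begin{cases}C2^{j\beta},&\beta>0,\\ Cj,&\beta=0.\end{cases}
\]

The event $\{k<T\}$ and the point $\bar x^k$ are determined before $u^k$ and $\theta_k$ are drawn.
Given the past, iteration $k$ is good with probability at least $p\tau_0/2$.
Consequently
\[
\frac{p\tau_0}{2}\,\E[T]=\frac{p\tau_0}{2}\sum_{k\ge0}\Pr(k<T)\le\sum_{k\ge0}\Pr(k<T,\ k\text{ is good})\le H.
\]
As $2^j\le C/\epsilon$, the stated bounds follow.

In particular, each $T_\epsilon$ is almost surely finite.
If \eqref{eq:sip} is infeasible there are no successes, so the procedure stops.
If it is feasible, the nondecreasing lower bounds come within every $\epsilon$ of $f^*$, and hence converge to it.
\end{proof}

\section{Remarks}

Lemma~\ref{lem:deep} and Lemma~\ref{lem:count}(i) use only \eqref{eq:reg} and the compactness of $\Sigma$, which gives two extensions of the bound $\E[T_\epsilon]\le C\epsilon^{-n}$.
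First, stationarity need not be exact.
The compactness argument for \eqref{eq:unif} is unchanged if $(w,y)\in\Sigma$ is relaxed to $\norm{\nabla_Fg(w,y)}\le r_z$ for some face $F$ containing $y$.
At a regular level, a fixed problem-dependent tolerance for the local solver is therefore enough.
Second, suppose that $g(\cdot,y)$ is convex for each $y$ and that $u$ is strictly feasible.
Then $\nabla_xg(z,y)\cdot(u-z)\le g(u,y)-t<0$ whenever $g(z,y)=t$, so $\Sigma$ may be replaced by $X\times Y$.
In this case Procedure~\ref{proc} converges with every weak oracle, and in particular it solves the counterexample of \cite{hpt}.

The oracle must still decide feasibility correctly, which is a global task, although only $O(\log(1/\epsilon))$ calls end with a certificate of feasibility.
Every other call may stop at the first violated stationary point it finds, with no upper bound on \eqref{eq:llp}.
Our rates describe the dependence on $\epsilon$ for a fixed problem.
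The constants may be exponential in $n$, and may deteriorate near an exceptional level.

Finally, parts (a) and (c) of Theorem~\ref{thm:neg} concern methods whose discretization points all come from the oracle, as in \cite{bf,hpt,mitsos}.
Convergence of the lower bounds can always be forced by also adding ever finer grids in $Y$, but the size of such grids grows with an exponent proportional to $m$.
The exponent in Theorem~\ref{thm:pos}(b) is at most $(n-1)/2$ for every $m$.

\end{document}
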